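# A RANK CRITERION FOR STRONG CONVERGENCE OF RELAXED CQ ALGORITHMS WITH AN EVEN CONSTRAINT FUNCTION AND A LINEAR EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split feasibility problem $c(x)\le 0$, $Ax=0$ in Hilbert spaces, where $c$ is an even convex function with subgradients bounded on bounded sets. With exact projections, the CQ algorithm converges strongly on such problems. We ask whether this survives half-space relaxation, and whether it matters where the half-space is built. For four relaxed algorithms with fixed parameters, we find all bounded operators $A$ for which strong convergence holds for every such $c$. Apart from the elementary case in which $A$ has closed range and finite-dimensional kernel, the answer is as follows. For the algorithms of Yang, of López et al., and of Yu and Wang, the condition is $\operatorname{rank}A\le 1$. For the half-space of Yu and Wang combined with a constant stepsize $\gamma$, it is $\operatorname{rank}(A^*A-\gamma(A^*A)^2)\le 1$.

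**Key Words and Phrases:** Split feasibility problem, relaxed CQ algorithm, subgradient projection, even function, strong convergence.

**2020 Mathematics Subject Classification:** 47J25, 47H09, 90C25, 65J15.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [7] asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

Byrne's CQ algorithm [6] solves it by iterating $P_C(I-\gamma A^*(I-P_Q)A)$, where $0<\gamma<2/\|A\|^2$. For level sets $C=\{c\le0\}$ and $Q=\{q\le 0\}$, Yang [16] proposed the cheaper iteration

$$y_n=x_n-\tau_nA^*(I-P_{Q_n})Ax_n,\qquad x_{n+1}=P_{C_n}y_n. \tag{1.2}$$

Here $\tau_n=\gamma$, and the half-spaces $C_n$ and $Q_n$ come from linearizing $c$ at $x_n$ and $q$ at $Ax_n$. López et al. [12] replaced $\gamma$ by a stepsize that does not involve $\|A\|$.

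Yu and Wang [17] changed (1.2) in two ways. They linearized $c$ at the updated point $y_n$, and they added a constant $\epsilon>0$ in the denominator of the stepsize. They proved weak convergence, which also holds for the earlier algorithms [12, 15], and supported the new half-space by experiments. This raises a question: *is there a convergence theorem that holds for the half-space at $y_n$ but fails for the half-space at $x_n$?*

We look for such a difference in strong convergence. In general, strong convergence fails even with exact projections, by Hundal's example [8]; see also [15]. The classical remedy is symmetry. If $C=-C$ and $Q=-Q$, the CQ operator is odd and averaged, so its iterates converge strongly by a theorem of Baillon, Bruck and Reich [1]. Symmetry also gives strong convergence for gradient flows (Bruck [5]), for the pure greedy algorithm (Jones [9]), and for remotest projections (Borodin and Kopecká [3, 4]). These results do not cover (1.2), whose iteration map need not be nonexpansive and which treats two constraints in turn.

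In this paper we settle the matter when $c$ is even and the second constraint is $Ax=0$. If $A$ has closed range and finite-dimensional kernel, strong convergence follows from compactness. For every other $A$, and for fixed parameters, we prove that strong convergence holds for all even $c$ exactly under the following conditions.

| half-space built at | stepsize | condition |
|---|---|---|
| $x_n$ | constant, or that of [12] | $\operatorname{rank}A\le1$ |
| $y_n$ | constant $\gamma$ | $\operatorname{rank}(A^*A-\gamma(A^*A)^2)\le1$ |
| $y_n$ | that of [17], with $\epsilon>0$ | $\operatorname{rank}A\le1$ |

For example, suppose that $AA^*=I$, that $A$ has rank at least two, and that its kernel is infinite-dimensional. With unit stepsize, the half-space at $y_n$ always gives strong convergence and the half-space at $x_n$ does not. Every $\epsilon>0$ removes this advantage.

The proof of sufficiency starts from the comparison of iterates with $\pm$ a point of least function value, an idea due to Bruck and Jones. A new argument controls the additional rank-one term. The counterexamples follow quarter circles between orthonormal vectors, use separated scales, and treat even and odd arcs differently. These three devices come from the work of Paszkiewicz [14], Kopecká and Müller [10], and Kopecká and Paszkiewicz [11] on irregularly ordered products of projections. Here the order is fixed by the algorithm, $A$ is prescribed, and only two directions in its range can be relied on.

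## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_D$ for the metric projection onto $D$, and $\partial c$ for the subdifferential of $c$.

**Definition 2.1.** A function $c$ is *even* if $c(-x)=c(x)$ for all $x$. The operator $A$ is *upper semi-Fredholm* if its range is closed and its kernel is finite-dimensional.

**Lemma 2.2.** [2] *Let $D$ be nonempty, closed and convex.*

(i) *For $z\in D$, $\|P_Dx-z\|^2\le\|x-z\|^2-\|x-P_Dx\|^2$.*

(ii) *If $D=\{x\mid\langle\xi,x\rangle\le\beta\}$, then $x-P_Dx$ is a nonnegative multiple of $\xi$.*

**Lemma 2.3.** *Suppose that $A$ is not upper semi-Fredholm, and let $\alpha>0$. Then the spectral subspace of $A^*A$ for $[0,\alpha)$ contains an orthonormal sequence whose images under $A$ tend to zero.*

*Proof.* If the spectral subspace for some $[0,\alpha')$ were finite-dimensional, then $A$ would be bounded below on a closed subspace of finite codimension, and hence upper semi-Fredholm. So we can choose the vectors successively from these subspaces, with $\alpha'\downarrow0$. $\square$

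## 3. A rank criterion for the split feasibility problem

We consider (1.1) under the following assumptions.

**(A1)** $Q=\{0\}$ and $q=\|\cdot\|$.

**(A2)** $C=\{x\in H_1\mid c(x)\le0\}$, where $c:H_1\to\mathbb R$ is continuous, convex and even, and $c(0)\le0$.

**(A3)** $\partial c$ is bounded on bounded sets.

Under (A1) we have $(I-P_{Q_n})Ax_n=Ax_n$, so the algorithms take a common form.

**Algorithm 3.1.** Put $Tx=x-\tau(x)A^*Ax$, and let $Z$ be either $I$ or $T$. Given $x_n$, set $y_n=Tx_n$ and $z_n=Zx_n$, choose $\xi_n\in\partial c(z_n)$, and compute

$$x_{n+1}=P_{C_n}y_n,\qquad C_n=\{x\in H_1\mid c(z_n)+\langle\xi_n,x-z_n\rangle\le0\}.$$

Fix $\gamma>0$ with $\gamma\|A\|^2<2$, $\rho\in(0,4)$ and $\epsilon>0$. We consider four versions:

- **(Y)** $Z=I$ and $\tau(x)=\gamma$.
- **(L)** $Z=I$ and $\tau(x)=\dfrac{\rho\|Ax\|^2}{2\|A^*Ax\|^2}$, with $\tau(x)=0$ if $Ax=0$.
- **(M)** $Z=T$ and $\tau(x)=\gamma$.
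- **(M$_\epsilon$)** $Z=T$ and $\tau(x)=\dfrac{\rho\|Ax\|^2}{2(\|A^*Ax\|+\epsilon)^2}$.

**Remark 3.2.** (1) Version (Y) is the algorithm of [16]. Versions (L) and (M$_\epsilon$) are those of [12] and [17] with $\rho_n\equiv\rho$. Version (M) uses the half-space of [17] with the stepsize of [16].

(2) A closed subspace $Q$ with $q=\operatorname{dist}(\cdot,Q)$ reduces to (A1) on replacing $A$ by $(I-P_Q)A$. An equation $Ax=b$ reduces to it by translation, provided $c$ is symmetric about a solution.

Define

$$G=A^*A-\gamma(A^*A)^2\ \text{ for (M)},\qquad G=A^*A\ \text{ for (Y), (L) and (M}_\epsilon).$$

**Theorem 3.3.** *Assume (A1), and fix $A$ and one version of Algorithm 3.1. The following are equivalent.*

(i) *For every $c$ satisfying (A2) and (A3), every sequence generated by the algorithm converges strongly to a solution of* (1.1).

(ii) *Either $A$ is upper semi-Fredholm or $\operatorname{rank}G\le1$.*

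*If* (ii) *fails, there are an even Lipschitz convex function $c$ with $C=\{0\}$ and a starting point such that $x_n\rightharpoonup0$ and $\|x_n\|\ge\frac12$ for all $n$. This $c$ is affine near each $z_n$, so no choice of subgradients is involved.*

We prove (ii)$\Rightarrow$(i) here and construct the counterexample in Section 4. Put $b_n=y_n-x_{n+1}$.

**Lemma 3.4.** *Under (A1)–(A3) we have $\|x_{n+1}\|\le\|y_n\|\le\|x_n\|$, $Ax_n\to0$, and*
$$\sum_n\big(\|b_n\|^2+\|x_n-y_n\|^2\big)<\infty.$$
*If $\{x_n\}$ has a strong cluster point, then it converges strongly to a solution.*

*Proof.* In each version, $\tau(x)\|A^*Ax\|^2\le\beta\|Ax\|^2$ with $\beta=\gamma\|A\|^2$ or $\beta=\rho/2$. In particular $\beta<2$. For every solution $z$, Lemma 2.2 gives

$$\|x_{n+1}-z\|^2+\|b_n\|^2\le\|y_n-z\|^2\le\|x_n-z\|^2-(2-\beta)\tau(x_n)\|Ax_n\|^2. \tag{3.1}$$

Take $z=0$ and note that $\|x_n-y_n\|^2\le\beta\tau(x_n)\|Ax_n\|^2$. This gives the monotonicity and the summability. It also gives $\tau(x_n)\|Ax_n\|^2\to0$, which implies $Ax_n\to0$ in each version.

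By (A3), $c(z_n)\le\langle\xi_n,z_n-x_{n+1}\rangle\to0$. Hence a strong cluster point is a solution, and by (3.1) the whole sequence converges to it. $\square$

The next lemma is the source of the rank-one bound.

**Lemma 3.5.** *Let $\{z_n\}\subseteq H_1$, let $\mu_n,\beta_n,\sigma_n$ be real numbers, and let $\{\alpha_n\}$ be summable with $\|z_{n+1}-z_n\|^2\le\alpha_n$. Write $\alpha(j,t)$ for the sum of $\alpha_k$ over $\min\{j,t\}\le k<\max\{j,t\}$. Suppose that*

$$\big|\,\|z_t-z_j\|^2-\beta_j(\sigma_t-\sigma_j)\big|\le\alpha(j,t) \tag{3.2}$$

*whenever $\mu_j\le\mu_k$ for all $k$ in that range. Then $\{z_n\}$ converges strongly.*

*Proof.* Fix $m<n$, and let $a$ minimize $\mu$ on $[m,n]$. Put $E=\alpha(m,n)$ and $D=\max_{m\le t\le n}\|z_t-z_a\|^2$. It suffices to prove $D\le1000E$, since then $\|z_m-z_n\|^2\le4000\,\alpha(m,n)$. Suppose that $D>1000E$.

By (3.2), the function $\Phi(t)=\beta_a(\sigma_t-\sigma_a)$ differs from $\|z_t-z_a\|^2$ by at most $E$ on $[m,n]$. Hence $\beta_a\ne0$. Moreover, for one of the two functions $\Psi=\pm\Phi$ there are $t<t'$ in $[m,n]$ with $\Psi(t')-\Psi(t)\ge D-E$. Put

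$$\Gamma(t)=\Psi(t)-100\,\alpha(m,t).$$

Among the pairs $l<r$ in $[m,n]$ that maximize $\Gamma(r)-\Gamma(l)$, choose one with $r-l$ least. Then

$$\Gamma(r)-\Gamma(l)\ge D-101E>0,\qquad \Gamma(l)<\Gamma(t)<\Gamma(r)\quad(l<t<r). \tag{3.3}$$

Consequently

$$2\sqrt D\,\|z_r-z_l\|\ge\big|\,\|z_r-z_a\|^2-\|z_l-z_a\|^2\big|\ge D-103E,$$

so $\|z_r-z_l\|>0.448\sqrt D$.

Let $j$ minimize $\mu$ on $[l,r-1]$. With the appropriate sign in $\beta=\pm\beta_j/\beta_a$, inequality (3.2) becomes

$$\big|\,\|z_t-z_j\|^2-\beta(\Psi(t)-\Psi(j))\big|\le\alpha(j,t)\qquad(l\le t\le r). \tag{3.4}$$

One of $z_l,z_r$ has squared distance greater than $D/20$ from $z_j$. The oscillation of $\Psi$ is at most $D+2E$. Thus $|\beta|(D+2E)\ge D/20-E$, and so $|\beta|>1/50$. There are three cases.

- If $j=l$, then (3.4) with $t=l+1$ gives $\Psi(l+1)-\Psi(l)\le100\alpha_l$. Hence $\Gamma(l+1)\le\Gamma(l)$.
- If $j>l$ and $\beta>0$, then (3.4) with $t=l$ gives $\Psi(j)-\Psi(l)\le50\alpha(l,j)$. Hence $\Gamma(j)\le\Gamma(l)$.
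- If $j>l$ and $\beta<0$, then (3.4) with $t=r$ gives $\Psi(r)-\Psi(j)\le50\alpha(j,r)$. Hence $\Gamma(r)\le\Gamma(j)$.

Each case contradicts (3.3). $\square$

*Proof of Theorem 3.3, (ii)$\Rightarrow$(i).* If $A$ is upper semi-Fredholm, then $\operatorname{dist}(x_n,\ker A)\to0$. The bounded sequence $\{x_n\}$ therefore has a strong cluster point, and Lemma 3.4 applies.

Now let $\operatorname{ran}G=\mathbb R\theta$, where $\theta$ may be zero. We claim that $z_j\in\ker A+\mathbb R\theta$ for all $j$. This is clear if $G=A^*A$. In version (M) we have $G=A^*AT$, and writing $x=Tx+(I-T)x$ shows that $\ker G$ is the orthogonal sum of $\ker A$ and $\ker T$. Since $z_j=Tx_j$ is orthogonal to $\ker T$, the claim follows. Choose $\beta_j$ with $z_j-\beta_j\theta\in\ker A$.

Put $\mu_j=c(z_j)$. If $\mu_j\le\mu_k$, evenness gives $\langle\xi_k,\pm z_j-z_k\rangle\le0$. By Lemma 2.2(ii),

$$|\langle b_k,z_j\rangle|\le\pi_k:=\langle b_k,z_k\rangle\qquad(\mu_j\le\mu_k). \tag{3.5}$$

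The numbers $\pi_k\ge0$ are summable by Lemma 3.4, because

$$2\pi_k\le\|y_k\|^2-\|x_{k+1}\|^2+\|b_k\|^2+2\|b_k\|\,\|x_k-y_k\|.$$

We have $z_k-z_{k+1}=b_k+d_k$, where $d_k=x_k-y_k$ if $Z=I$, and $d_k=x_{k+1}-y_{k+1}$ if $Z=T$. In both cases $d_k\perp\ker A$, so $\langle d_k,z_j\rangle=\beta_j\langle d_k,\theta\rangle$. Insert this and (3.5) into the identity

$$\|z_t-z_j\|^2=\|z_t\|^2-\|z_j\|^2+2\langle z_j-z_t,z_j\rangle.$$

Since $\|z_k\|$ is nonincreasing, we obtain (3.2) with

$$\sigma_n=2\sum_{k<n}\langle d_k,\theta\rangle,\qquad \alpha_k=\|z_k\|^2-\|z_{k+1}\|^2+2\pi_k+\|z_{k+1}-z_k\|^2 .$$

By Lemma 3.5, $\{z_n\}$ converges strongly. As $z_n-x_n\to0$, Lemma 3.4 completes the proof. $\square$

## 4. Failure of strong convergence in the remaining cases

In this section $A$ is not upper semi-Fredholm and $\operatorname{rank}G\ge2$. The following lemma collects what we need from these assumptions.

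**Lemma 4.1.** *There is a closed subspace $N$, invariant under $A^*A$ and on which $A$ is bounded below, such that $N^\perp$ contains an orthonormal sequence whose images under $A$ tend to zero. Moreover, there are $\theta_0,\theta_1,\theta_0^*,\theta_1^*\in N$ with $\langle\theta_i,\theta_j^*\rangle=\delta_{ij}$ and the following properties.*

(a) *Every sufficiently small $\theta\in\operatorname{span}\{\theta_0,\theta_1\}$ equals $Zw$ for some $w\in N$ with $\|w\|=O(\|\theta\|)$.*

(b) *Every sufficiently small $\theta^*\in\operatorname{span}\{\theta_0^*,\theta_1^*\}$ equals $w-Tw$ for some $w\in N$ with $\|w\|=O(\|\theta^*\|^{1/3})$.*

*Proof.* Let $N$ be the spectral subspace of $A^*A$ for $[\alpha,\infty)$. As $\alpha\downarrow0$, the union of these subspaces is dense in $(\ker A)^\perp$. So we can fix $\alpha$ with $\operatorname{rank}(G|_N)\ge2$. Lemma 2.3 gives the orthonormal sequence.

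Choose $w_i,w_i'\in N$, $i=0,1$, with $\langle Gw_i,w_j'\rangle=\delta_{ij}$. Put $\theta_i^*=A^*Aw_i'$. Put $\theta_i=Tw_i$ in version (M), and $\theta_i=w_i$ otherwise. These vectors are biorthogonal.

Property (a) is immediate except in version (M$_\epsilon$). There $I-T$ vanishes at $0$ and has Lipschitz constant at most $\frac12$ near $0$. Hence $w\mapsto\theta+(I-T)w$ has a fixed point in the ball of radius $2\|\theta\|$ in $N$.

For a unit vector $w'\in\operatorname{span}\{w_0',w_1'\}$ we have $(I-T)(tw')=t\tau(tw')A^*Aw'$. The factor $t\tau(tw')$ is continuous on $[0,1]$ and vanishes at $0$. It is bounded below by a positive multiple of $t^3$, uniformly in $w'$. The intermediate value theorem gives (b). $\square$

Note also that $T(N)\subseteq N$, and that $\|Tw\|\le\|w\|$ by (3.1).

We shall first write down the sequence $\{x_k\}$ and then define $c$ as a supremum of weighted functions, one for each step. At $z_k$, the $k$th function must be the largest. Competing functions of large weight are made negative by small components of $x_k$ in auxiliary directions. The iterates drift in these directions and have to be brought back by steps of small weight. At the points where this happens, the component in $N$ is used to make the competing functions negative.

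**The parameters.** Fix a large integer $s_0$. A *phase* is a pair $p=(s,i)$ of integers with $s\ge s_0$ and $0\le i<s^3$, and $s$ is its *stage*. Phases are listed lexicographically, and $p^-$, $p^+$ denote the previous and the next phase. A second phase $p'$ always has stage $t$. All $O$-constants are independent of the indices and of $s_0$, and $o(1)$ means uniformly small once $s_0$ is large.

Let $\chi_s=1$ for odd $s$ and $\chi_s=0$ for even $s$. Put

$$g_s=s^{-5},\qquad \kappa_p=s^{-3},\qquad r_s=e^{-3s^5},\qquad L_s=\lceil e^{15s^5}\rceil,$$

$$M_p=\lceil e^{2s^5+2is+80\chi_ss^4}\rceil,\qquad \eta_p=\frac{\kappa_p}{\sqrt{M_p}},\qquad \zeta_p=\sqrt{\frac{g_s}{4M_pL_s}} .$$

Distinct phases are *near* if $|s-t|\le4$. Let $n_p=O(s^3)$ be the number of phases near $p$, and put

$$\delta_p=\frac{\sqrt{n_p}}{M_p\eta_p}=\sqrt{n_p}\,s^6\eta_p .$$

Write $p'\succ p$ if either $t=s$ and $p'$ comes after $p$, or $|t-s|=1$ and $t$ is odd. In these two cases we have, respectively,

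$$\eta_{p'}\le2e^{-s}\eta_p\qquad\text{and}\qquad\eta_{p'}\le e^{-33s^4}\eta_p. \tag{4.1}$$

Take an orthonormal system in $N^\perp$ consisting of vectors

$$e_s,\qquad F_p,\qquad f_{p,m},\qquad h_{p,m,l},\qquad\omega_{pp'},$$

where $1\le m\le M_p$, $0\le l\le L_s$, and $(p,p')$ runs over the ordered pairs of near phases. It will be specified at the end, and none of the coefficients below depends on it. Set $f_{p,0}=0$, omit terms containing $F_{p^-}$ in the first phase, and define the unit vectors

$$\Omega_p=n_p^{-1/2}\sum_{p'\text{ near }p}\omega_{p'p}.$$

**The path.** Let $R_p=1$ in the first phase and $R_{p^+}^2=R_p^2-2g_s$. Then $R_p^2\ge\frac12$ for all $p$. Put

$$a_p=R_p\Big(\cos\frac{\pi i}{2s^3}\,e_s+\sin\frac{\pi i}{2s^3}\,e_{s+1}\Big),\qquad u_p=a_p-a_{p^+}.$$

The segment $[a_p,a_{p^+}]$ lies in the plane $\Pi_s=\operatorname{span}\{e_s,e_{s+1}\}$, and $\|u_p\|=O(s^{-3})$. For $a$ on this segment,

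$$\langle u_p,a\rangle=(1+o(1))g_s,\qquad \tfrac12\le\|a\|\le1. \tag{4.2}$$

Reading the indices of $\theta$ and $\theta^*$ modulo $2$, define

$$Ja=\sum_\sigma r_\sigma\langle a,e_\sigma\rangle\theta_\sigma,\qquad \phi_p=\sum_\sigma r_\sigma^{-1}\langle u_p,e_\sigma\rangle\theta_\sigma^*,\qquad \psi_p(a)=\langle u_p,a\rangle-\langle\phi_p,Ja\rangle .$$

By biorthogonality, $\psi_{p'}(a)$ is the sum of the terms $-\langle u_{p'},e_\sigma\rangle\langle a,e_{\sigma'}\rangle r_{\sigma'}/r_\sigma$ over distinct $\sigma,\sigma'$ of equal parity. If $a\in\Pi_s$ and $t\le s$, only terms with $\sigma'\ge\sigma+2$ occur. Hence, for $a\in\Pi_s$ with $\|a\|\le1$,

$$\psi_{p'}(a)=o(g_t)\quad(t\le s),\qquad \psi_{p'}(a)=O(r_s/r_{t+1})\quad(t>s). \tag{4.3}$$

Define a linear map on $\Pi_s$ by

$$V_pa=\sum_{p'\text{ near }p,\ t>s}\delta_{p'}\psi_{p'}(a)\,\omega_{pp'}.$$

Let $W_pa$ be obtained from $V_pa$ by changing the coefficient of $\omega_{pp'}$ to $\delta_{p'}\langle u_{p'},a\rangle$ for every $p'\succ p$. Both maps have norm at most $e^{-s^5/2}$. By (4.1), (4.3) and $r_s/r_{s+2}\le e^{31s^4}$, for $\|a\|\le1$

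$$\text{the components of }V_pa\text{ and }W_pa\text{ in }\operatorname{span}\{\omega_{pp'}\mid p'\succ p\}\text{ have norm }o(\eta_p). \tag{4.4}$$

By Lemma 4.1, choose nonzero vectors $w_p,\hat w(a)\in N$, for $a\in[a_p,a_{p^+}]$, such that

$$w_p-Tw_p=\frac{\phi_p}{M_pL_s},\quad\|w_p\|\le e^{-4s^5},\qquad Z\hat w(a)=Ja,\quad\|\hat w(a)\|=O(r_s). \tag{4.5}$$

**The sequence.** In phase $p$, to each $\vartheta\in[0,1]$ we attach the *position* $a=a_p-\vartheta u_p$ and the vector

$$X=a+(1-\vartheta)\kappa_{p^-}F_{p^-}+2\vartheta\kappa_pF_p.$$

The phase consists of cycles $m=1,\dots,M_p$. Cycle $m$ begins with the *upper points*

$$X+W_pa+\eta_p\big((1-\beta)f_{p,m-1}+3\beta f_{p,m}+\beta\Omega_p\big)+\zeta_ph_{p,m,l}+w_p,\qquad l=0,\dots,L_s, \tag{4.6}$$

where $\beta=l/L_s$ and $\vartheta=(m-1+\beta)/M_p$. It ends with the *lower point*

$$X+V_pa+\eta_p(2f_{p,m}+\Omega_p)+\hat w(a),\qquad\vartheta=m/M_p. \tag{4.7}$$

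After the last cycle comes one more lower point,

$$X+V_pa+\eta_pf_{p,M_p}+\hat w(a),\qquad\vartheta=1. \tag{4.8}$$

List all these points in order as $x_0,x_1,\dots$. Then $\frac12\le\|x_k\|\le2$. Each vector of the orthonormal system occurs in finitely many points, and the components in $N$ tend to zero. Hence $x_k\rightharpoonup0$.

For the moment we let $T$ and $Z$ act only on the component in $N$, and define

$$y_k=P_{N^\perp}x_k+TP_Nx_k,\qquad z_k=P_{N^\perp}x_k+ZP_Nx_k,\qquad b_k=y_k-x_{k+1}.$$

These are the quantities of Algorithm 3.1 if the orthonormal system lies in $\ker A$. Each index $k$ has a type and a normalizing factor $\nu_k$:

| type | point $x_k$ | $\nu_k$ |
|---|---|---|
| D | (4.6) with $l<L_s$ | $4M_pL_s/g_s$ |
| S | (4.6) with $l=L_s$ | $3/(2\eta_p^2)$ |
| R | (4.7) | $1/\eta_p^2$ |
| E | (4.8) | $1/\kappa_p^2$ |

The *level* $\Lambda_k$ equals $s$ for an upper point of an odd stage, $s+2$ for an upper point of an even stage, and $s+4$ for a lower point. Put

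$$\lambda_k=\begin{cases}e^{-20\Lambda_k^5+is}&\text{for an upper point of phase }(s,i),\\ e^{-20\Lambda_k^5}&\text{for a lower point,}\end{cases}$$

$$\ell_k(x)=\nu_k\big(|\langle b_k,x\rangle|-\langle b_k,x_{k+1}\rangle\big).$$

Note that $\lambda_k\nu_k\le1$.

**Lemma 4.2.** *Let $s_0$ be large. For indices $j$ of stage $s$ and $k$ of stage $t$, the following hold.*

(i) *$\nu_k\langle b_k,x_{k+1}\rangle\ge\frac12$ and $\nu_k\langle b_k,z_k-x_{k+1}\rangle\ge\frac12$.*

(ii) *$\lambda_k\ell_k(z_j)\le\frac45\lambda_j\ell_j(z_j)$ if $k\ne j$.*

(iii) *$\ell_k(z_j)\le-\frac12$ if $t\le s-5$.*

*Proof.* Let $j$ belong to phase $p$ and have position $a$. Let $k$ belong to phase $p'$ and, unless it has type E, to cycle $m$. Put $\varpi=\langle z_j,\omega_{pp'}\rangle$ if the phases are near, and $\varpi=0$ otherwise. We abbreviate $M=M_{p'}$, $L=L_t$, $\eta=\eta_{p'}$ and $f=f_{p',m}$. We first compute $\ell_k(z_j)$ for each type of $k$.

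*Type D.* By (4.5) and (4.6),

$$\begin{aligned}MLb_k={}&u_{p'}-\phi_{p'}+M\eta\,(f_{p',m-1}-3f-\Omega_{p'})+ML\zeta_{p'}(h_{p',m,l}-h_{p',m,l+1})\\&+\kappa_{p'^-}F_{p'^-}-2\kappa_{p'}F_{p'}+W_{p'}u_{p'}.\end{aligned}$$

The second line has inner product $O(t^{-6})$ with every point. The term with factor $M\eta$ contributes $O(M\eta^2)=O(t^{-6})$ if $p=p'$, and exactly $-\varpi/\delta_{p'}$ otherwise. Hence

$$ML\langle b_k,z_j\rangle=Y+\tfrac14g_t(\mathbf 1_{j=k}-\mathbf 1_{j=k+1})+o(g_t),$$

where

$$Y=\langle u_{p'},a\rangle-\langle\phi_{p'},z_j\rangle-\varpi/\delta_{p'}.$$

By (4.5),

$$\langle\phi_{p'},z_j\rangle=o(g_t)\quad\text{if $j$ is upper and }t\le s+1, \tag{4.9}$$

and the same holds with $x_j$ in place of $z_j$. Applying the calculation to $x_{k+1}$ and using (4.2), we find $\nu_k\langle b_k,x_{k+1}\rangle=3+o(1)$. Thus

$$\ell_k(z_j)=\big|4Y/g_t+\mathbf 1_{j=k}-\mathbf 1_{j=k+1}\big|-3+o(1). \tag{4.10}$$

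*Types S and R.* Here $b_k=\eta f+b'$ and $b_k=\eta(f+\Omega_{p'})+b'$, respectively. The component of $b'$ in $N$ has norm $O(r_t)=o(\eta^2)$. The rest of $b'$ has norm $o(\eta)$. It lies in the span of the vectors $h_{p',\cdot,\cdot}$ and $\omega_{p'p''}$ with $p''\succ p'$.

Every point has a component of norm $o(\eta)$ in this span. For points of phase $p'$ this follows from (4.4), and for points of a phase $p''\succ p'$ it follows from (4.1). For all other points the component is zero. Hence $b'$ has inner product $o(\eta^2)$ with every $x_j$ and $z_j$. We obtain

$$\ell_k(z_j)=\tfrac32\,|\langle f,z_j\rangle|/\eta-3+o(1)\qquad\text{(type S)}, \tag{4.11}$$

$$\ell_k(z_j)=|\langle f+\Omega_{p'},z_j\rangle|/\eta-1+o(1)\qquad\text{(type R)}. \tag{4.12}$$

For type S we also have the sharper estimate

$$\ell_k(z_{k+1})=\nu_k\langle b_k,z_{k+1}-x_{k+1}\rangle=O(r_t/\eta^2)=O(e^{-t^5/3}). \tag{4.13}$$

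*Type E.* Here $b_k$ differs from $\kappa_{p'}F_{p'}$ by a vector of norm $O(e^{-t^5/2})$. So

$$\ell_k(z_j)=|\langle F_{p'},z_j\rangle|/\kappa_{p'}-1+O(e^{-t^5/3}). \tag{4.14}$$

For the types D, S, R, E, these computations give, up to $o(1)$,

$$\nu_k\langle b_k,x_{k+1}\rangle=3,\ 3,\ 1,\ 1,\qquad \ell_k(z_k)=2,\ \tfrac32,\ 2,\ 1, \tag{4.15}$$

and in each case $\langle b_k,z_k\rangle>0$. This proves (i). For (ii) and (iii), let $k\ne j$.

**Case 1: $\Lambda_k>\Lambda_j$.** By (4.3), (4.5) and the formulas above,

$$\ell_k(z_j)\le t^9\max\{1,r_s/r_{t+1}\}.$$

Put $\Delta=\Lambda_k^5-\Lambda_j^5$, so that $\Delta\ge(5-o(1))\Lambda_k^4$. Since $t\le\Lambda_k$ and $s\ge\Lambda_j-4$,

$$(t+1)^5-s^5\le\Delta+(25+o(1))\Lambda_k^4\le(6+o(1))\Delta.$$

Therefore

$$\frac{\lambda_k\ell_k(z_j)}{\lambda_j}\le t^9\exp\big(t^4-20\Delta+(18+o(1))\Delta\big)=o(1).$$

**Case 2: $\Lambda_k\le\Lambda_j$.** Then $t\le s+4$. We go through the types of $k$.

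*Type D, with $j$ lower.* Here $Y=\psi_{p'}(a)-\varpi/\delta_{p'}$. This is zero if $t>s$, by the definition of $V_p$. It is $o(g_t)$ if $t\le s$, by (4.3). Hence $\ell_k(z_j)=-3+o(1)$.

*Type D, with $j$ upper.* The inequality between the levels forces $t\le s+1$, so (4.9) applies. It also forces $p'\succ p$ when $|t-s|=1$. There are four possibilities.

- If $p'\succ p$, then $\varpi/\delta_{p'}=\langle u_{p'},a\rangle$, and $\ell_k(z_j)=-3+o(1)$.
- If $t\le s-2$, then $\langle u_{p'},a\rangle=\varpi=0$, and again $\ell_k(z_j)=-3+o(1)$.
- If $t=s$ and $p'$ precedes $p$, then $\varpi=0$, $\ell_k(z_j)=O(s^2)$ and $\lambda_k\le e^{-s}\lambda_j$.
- If $p'=p$, then $\lambda_k=\lambda_j$, and $\ell_k(z_j)\le1+o(1)$ by (4.2).

*Type S.* If $j$ has type D and $p=p'$, then $\lambda_k=\lambda_j$ and $\ell_k(z_j)\le\frac32+o(1)$. If $j=k+1$, then $\lambda_k/\lambda_j=e^{O(t^4)}$, and (4.13) gives $\lambda_k\ell_k(z_j)=o(\lambda_j)$. For every other $j$ we have $|\langle f,z_j\rangle|\le\eta$, so $\ell_k(z_j)\le-1$.

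*Type R.* Either $j$ is lower and $s\ge t$, or $j$ is upper and $s\ge t+2$. In both cases $\varpi=0$. If $p\ne p'$, then $\ell_k(z_j)=-1+o(1)$. If $p=p'$, then $j$ is lower, $\lambda_k=\lambda_j$ and $|\langle f+\Omega_{p'},z_j\rangle|\le\eta$. Hence $\ell_k(z_j)\le o(1)$.

*Type E.* If $p=p'$, then $j$ has type R, $\lambda_k=\lambda_j$ and $\ell_k(z_j)\le1+o(1)$. If $p$ is the phase after $p'$, then $\ell_k(z_j)\le O(e^{-t^5/3})$ and $\lambda_k/\lambda_j=e^{O(t^4)}$. Otherwise $\ell_k(z_j)=-1+o(1)$.

Combining the two cases, $\lambda_k\ell_k(z_j)/\lambda_j$ is at most $\frac32,\ 1,\ 1,\ 0$, up to $o(1)$, according as $j$ has type D, S, R, E. Comparison with (4.15) proves (ii).

If $t\le s-5$, we are in Case 2, and each possibility that can occur gives $\ell_k(z_j)\le-1+o(1)$. This proves (iii). $\square$

*Proof of the remaining assertions of Theorem 3.3.* We first specify the orthonormal system. The vector $x-Tx$ depends only on $Ax$, continuously wherever $Ax\ne0$, and $AP_Nx_k\ne0$. Hence $Tx_k-y_k$ is as small as we wish once $AP_{N^\perp}x_k$ is small enough. Each $x_k$ involves finitely many vectors of the system, with prescribed coefficients, and each vector occurs in finitely many $x_k$. So we can select the system from the sequence in Lemma 4.1 in such a way that

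$$\|Tx_k-y_k\|\le e^{-t^6}\quad\text{for every $k$ of stage }t.$$

Put $b_k'=Tx_k-x_{k+1}$ and $z_k'=Zx_k$. Define $\ell_k'$ like $\ell_k$, with $b_k'$ in place of $b_k$. Since $\lambda_k\nu_k\le1$,

$$\lambda_k|\ell_k'(z_j')-\ell_k(z_j)|=O(e^{-t^6}+e^{-s^6}).$$

This is $o(\lambda_j)$ if $t\ge s-4$, and $o(\lambda_k)$ if $t\le s-5$. Lemma 4.2 therefore yields

$$\langle b_j',z_j'\rangle>\langle b_j',x_{j+1}\rangle>0,\qquad \lambda_k\ell_k'(z_j')\le\tfrac9{10}\lambda_j\ell_j'(z_j')\quad(k\ne j). \tag{4.16}$$

Let $H_0$ be the closed span of the $z_j'$, and let $\{d_n\}_{n\ge1}$ be dense in its unit ball. Since $z_j'\rightharpoonup0$, the function $|\langle d_n,\cdot\rangle|-1/n$ is positive at only finitely many $z_j'$. Choose $\alpha_n\in(0,1]$ such that

$$\alpha_n\big(|\langle d_n,z_j'\rangle|-1/n\big)\le\tfrac12\lambda_j\ell_j'(z_j')\quad\text{for all }j,$$

and define

$$c(x)=\max\Big\{\sup_k\lambda_k\ell_k'(x),\ \ \sup_n\alpha_n\big(|\langle d_n,x\rangle|-1/n\big),\ \ \operatorname{dist}(x,H_0)\Big\}.$$

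All the functions in this formula are even, convex and $4$-Lipschitz, and hence so is $c$. Moreover $c(0)=0$, and the last two entries make $c$ positive elsewhere. Thus (A2) and (A3) hold with $C=\{0\}$.

By (4.16), at $z_j'$ the function $\lambda_j\ell_j'$ exceeds the supremum of all the others by a positive amount. So, in a neighborhood of $z_j'$,

$$c(x)=\lambda_j\nu_j\langle b_j',x-x_{j+1}\rangle .$$

The half-space built at $Zx_j$ is therefore $\{x\mid\langle b_j',x-x_{j+1}\rangle\le0\}$. The projection of $Tx_j=x_{j+1}+b_j'$ onto it is $x_{j+1}$. Hence $\{x_j\}$ is the unique sequence generated by Algorithm 3.1 from $x_0$. It satisfies $x_j\rightharpoonup0$ and $\|x_j\|\ge\frac12$, so (i) fails. $\square$

**Remark 4.3.** In the counterexample, the exact CQ algorithm reaches the solution in one step. The failure is caused entirely by the function used to describe $C$. We do not claim that this function can be taken to be a norm.

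## 5. Examples

Call a version of Algorithm 3.1 *strongly convergent for $A$* if it satisfies statement (i) of Theorem 3.3.

**Example 1 (orthonormal measurements).** Let $AA^*=I$, $\dim H_2\ge2$ and $\dim\ker A=\infty$. In version (M) we have $G=(1-\gamma)A^*A$. So (M) is strongly convergent for $A$ if and only if $\gamma=1$. Versions (Y), (L) and (M$_\epsilon$) are not strongly convergent for $A$, whatever their parameters.

For this operator, (M) with $\gamma=1$ is the algorithm of [17] with $\rho=2$ and $\epsilon=0$. Hence moving the half-space to $y_n$ produces strong convergence, and an arbitrarily small $\epsilon>0$ destroys it.

**Example 2 (finitely many measurements).** Let $H_1$ be infinite-dimensional and let $A$ have finite rank. If the rank is one, all four versions are strongly convergent for $A$. If the rank is at least two, only (M) can be. This happens exactly when all nonzero singular values of $A$, counted with multiplicity and with at most one exception, equal $\gamma^{-1/2}$.

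In particular, let $A$ be any operator of rank two and take $\gamma=1/\|A\|^2$. Then the half-space at $y_n$ is strongly convergent for $A$, and the half-space at $x_n$ is not.

**Example 3 (the split equality problem).** Consider the problem $c(x)\le0$, $q(y)\le0$, $Ax=By$, with $x\in\ell^2$, $y\in\mathbb R$ and

$$Ax=(x^{(1)},x^{(2)},0),\qquad By=(0,0,y),\qquad q(y)=|y|.$$

Apply the relaxed alternating CQ algorithm of Moudafi [13], or its modification [17, Algorithm 4.1], starting with $y=0$. The second variable remains zero, and the first follows version (Y) or version (M), respectively.

For every admissible stepsize $\gamma\in(0,1)$, the corresponding operator $G$ has rank two. By Theorem 3.3, each of these algorithms fails to converge strongly for some even Lipschitz convex $c$, although the coupling space is $\mathbb R^3$ and the solution is unique.
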